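# Sharp adaptive Bayesian estimation of a spectral density with unknown singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [14] showed that sieve priors on the FEXP-model adapt to the Sobolev regularity $\beta>\frac12$ of a long-memory spectral density, with rate $(n/\log n)^{-\beta/(2\beta+1)}$ for the $L_2$-distance between log-spectral densities. We remove the logarithm, cover every $\beta>0$, allow poles and zeros whose number and positions are unknown, and obtain the exact constant. For a single sequence of priors and the exact Gaussian likelihood, the risk of the posterior mean is asymptotically equal to the minimax risk, which is given by Pinsker's formula.

*Keywords:* posterior concentration, sharp adaptation, Pinsker constant, long memory, Gegenbauer processes, FEXP-model

## 1. Introduction

Suppose that $X=(X_1,\dots,X_n)$ is observed from a centred stationary Gaussian sequence with spectral density

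$$f_o(\lambda)=\prod_{\omega\in\Omega}|e^{i\lambda}-e^{i\omega}|^{-2d_\omega}\,e^{g_o(\lambda)},\qquad g_o(\lambda)=\sum_{j\ge0}\theta_{o,j}\cos(j\lambda).\tag{1.1}$$

Here $\Omega=-\Omega$ is a finite subset of $\mathbb R/2\pi\mathbb Z$ and $d_{-\omega}=d_\omega$. The FEXP-model corresponds to $\Omega=\{0\}$. Other sets describe seasonal and cyclical long memory, as in McElroy and Holan [10]. For $\beta,L_o>0$ and $B\ge2$, let $\mathcal C(\beta,L_o,B)$ be the class of densities (1.1) for which the points of $\Omega$ are at least $1/B$ apart and

$$-B\le d_\omega\le\tfrac12-\tfrac1B,\qquad \|g_o\|_\infty\le B,\qquad \sum_{j\ge0}\theta_{o,j}^2(1+j)^{2\beta}\le L_o .$$

When $\beta>\frac12$, the last condition already bounds $g_o$.

Let $T_n(f)$ be the $n\times n$ matrix with entries $\int_{-\pi}^\pi e^{i(s-t)\lambda}f(\lambda)d\lambda$, and let $l_n(f)$ be the log-density of $N(0,T_n(f))$ at $X$. A prior $\pi$ gives the posterior $d\pi(f|X)\propto e^{l_n(f)}d\pi(f)$. We consider the following loss and its Bayes estimator:

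$$l(f,f_o)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log f_o)^2d\lambda,\qquad \hat f=\exp\int\log f\,d\pi(f|X).$$

For $\Omega=\{0\}$ and known $\beta>\frac12$, Rousseau, Chopin and Liseo [13] obtained posterior concentration at the minimax rate up to a logarithm. Theorem 2.1 of Rousseau and Kruijer [14] (RK hereafter) gives $l(f,f_o)\le l_0^2(n/\log n)^{-2\beta/(2\beta+1)}$, adaptively in $\beta\ge\beta_s>\frac12$, with an unspecified $l_0$ and a prior confined to a Sobolev ball. Gao and Zhou [5, Theorem 3.5] removed the logarithm for short-memory series with $\beta>\frac32$, again with a confined prior and an unspecified constant.

Among frequentist methods, Comte [3] and Soulier [16] give adaptive rates and allow long memory. Exact constants in the sense of Pinsker [11] are available under short memory: see Efromovich [4], and the equivalence with white noise proved for $\beta>\frac12$ by Golubev, Nussbaum and Zhou [7].

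In this paper we determine the minimax risk over $\mathcal C(\beta,L_o,B)$ to first order, for every $\beta>0$, and show that a posterior mean attains it adaptively. To first order, nothing is lost by not knowing the regularity, the radius or the singularities.

**Notation.** We write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^\pi u$, $\langle u,v\rangle=\langle uv\rangle$ and $\|u\|^2=\langle |u|^2\rangle$. The functions $\varphi_0=1$ and $\varphi_j=\sqrt2\cos(j\cdot)$ are orthonormal. The span of $\varphi_0,\dots,\varphi_k$ is $\mathcal P_k$, and $S_k$ is the projection onto it. For matrices and operators, $|A|$ is the Hilbert–Schmidt norm and $\|A\|$ the operator norm. Probability and expectation under $f_o$ are $P_o$ and $E_o$.

## 2. Main results

We first describe the prior. Put $\delta=e^{-\sqrt{\log n}}$ and $M=\log^2n$. Divide the nonnegative integers into consecutive blocks $I_b=\{j_b,\dots,j_{b+1}-1\}$ with $j_1=0$ and lengths $m_b=\lceil(1+j_b)/\log n\rceil$. Keep the $O(\log^2n)$ blocks contained in $[0,n\delta^4]$, and call their union $\{0,\dots,N\}$. The projection of a function $u$ on block $b$ is denoted $u_b$.

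An *atom* of block $b$ is a function

$$t\sum_{j\in I_b}(j\vee1)^{-e}\varphi_j(\omega)\varphi_j,$$

where $e\in\{0,1\}$, $t\in n^{-3}\mathbb Z\cap[-n,n]$, and $\omega/\pi\in[0,1]$ is a fraction with denominator at most $n^2$. Each block has at most $n^9$ atoms. We draw the following two components independently of each other and across blocks.

**Gaussian component.** Draw $\tau_b\in\{0,\frac1n,\frac2n,\dots,n^2\}$ with probabilities proportional to $\exp(-m_b1_{\{\tau_b>0\}}/\log n)$. Given $\tau_b$, the function $\zeta_b$ has independent $N(0,2\tau_b/n)$ coefficients on $\varphi_j$, $j\in I_b$.

**Sparse component.** Draw $p_b\ge0$ with $P(p_b=p)=(1-q)q^p$, where $q=\exp(-\delta^{-4})$. The function $a_b$ is the sum of $p_b$ independent, uniformly chosen atoms of block $b$.

Let $h=\sum_b(\zeta_b+a_b)$. The prior $\pi$ is the law of $f=e^h$ conditioned on $\|h\|_\infty\le M$. It depends only on $n$. Finally, set

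$$\epsilon_n^2=\Big(\frac{(2\beta+1)L_o}{2}\Big)^{\frac1{2\beta+1}}\Big(\frac{2\beta}{(\beta+1)n}\Big)^{\frac{2\beta}{2\beta+1}}.$$

**Theorem 2.1.** *Let $\beta>0$, $L_o>0$, $B\ge2$ and $\mathcal C=\mathcal C(\beta,L_o,B)$.*

- *For every $\eta>0$ and all large $n$,*
$$\sup_{f_o\in\mathcal C}E_o\,\pi\big(l(f,f_o)>(2+\eta)\epsilon_n^2\,\big|\,X\big)\le n^{-3}.\tag{2.1}$$
- *The Bayes estimator satisfies*
$$\sup_{f_o\in\mathcal C}E_o\,l(\hat f,f_o)\le(1+o(1))\epsilon_n^2.\tag{2.2}$$
- *With the infimum taken over all estimators,*
$$\inf_{\tilde f}\ \sup_{f_o\in\mathcal C,\ \Omega=\emptyset}E_o\,l(\tilde f,f_o)\ge(1-o(1))\epsilon_n^2.\tag{2.3}$$

*The bounds (2.1) and (2.2) are uniform for $(\beta,L_o)$ in compact subsets of $(0,\infty)^2$.*

The classes of RK are contained in $\mathcal C$ for large $B$. On them, (2.1) gives the same probability bound as their theorem, without the logarithm and with an explicit constant. By (2.3), the constant in (2.2) cannot be improved. We make no such claim for the factor 2 in (2.1). Our prior differs from the sieve priors of RK and is designed for the asymptotic result rather than for computation. It carries no Sobolev constraint and needs no lower bound on $\beta$.

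For $\beta\le\frac12$ the short-memory part may be discontinuous. For $\beta<\frac12$ the bound on $\|g_o\|_\infty$ cannot simply be dropped. To see this, fix $n$ and take $g_0=\sqrt{L_o}$ and $g_1=\frac tm\sum_{j=1}^m\cos(jn\,\cdot)$. Since $\langle e^{g_1}\rangle\ge e^{t/2}/(\pi m)$, some $t=O(\log m)$ gives $\langle e^{g_1}\rangle=e^{g_0}$. As $g_1$ has period $2\pi/n$, it follows that $T_n(e^{g_1})=T_n(e^{g_0})$. The Sobolev sum of $g_1$ is at most $t^2(2nm)^{2\beta}/m$, which tends to zero as $m\to\infty$, while $\|g_1-g_0\|^2\ge L_o$. The minimax risk over the unrestricted ball is therefore at least $L_o/4$ for every $n$.

Gaussian scale mixtures over blocks come from Gao and Zhou [5]. Slowly growing blocks are a standard tool of sharp adaptation (Cavalier and Tsybakov [2]), and sparsity priors on dictionaries are familiar in aggregation (Rigollet and Tsybakov [12]). The atoms have two roles here. Those with $e=1$ reproduce the singularities of (1.1). Those with $e=0$ deal with the fact that $\log(f/f_o)$ can be small in $L_2$ and still have high, narrow peaks, where the likelihood is far from quadratic. They allow such peaks to be removed at a negligible cost in prior mass.

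## 3. Proof of Theorem 2.1

We replace $\log f_o$ by a polynomial and expand the likelihood around it with an error much smaller than $n\epsilon_n^2$. The posterior is then bounded by explicit Gaussian integrals.

### 3.1. Notation and preliminary results

Throughout, $n$ is large, and $c,C>0$ depend only on $B$ and on a compact set containing $(\beta,L_o)$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x\log^Cn$. Every positive power of $1/\delta$ grows faster than any power of $\log n$ and more slowly than any power of $n$. "With high probability" means with $P_o$-probability $1-O(n^{-4})$, uniformly on $\mathcal C$. Set

$$k_n=\Big(\frac{(\beta+1)(2\beta+1)L_on}{4\beta}\Big)^{\frac1{2\beta+1}},\qquad\gamma=\frac{\beta}{4\beta+2}.$$

Then $\epsilon_n^2=\frac{2\beta k_n}{(\beta+1)n}\asymp n^{-4\gamma}$. Let $K$ be the last element of the block containing $\lceil k_nn^\gamma\rceil$, so that $K\asymp n^{1-3\gamma}$ and $K<N$.

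For $Z\sim N(0,I_n)$ and a symmetric matrix $\Phi$, put $Q(\Phi)=Z'\Phi Z-\operatorname{tr}\Phi$. Consider a deterministic family of at most $e^t$ such matrices, with $t\ge\log n$. By the Hanson–Wright inequality [15] and Gaussian concentration, with high probability all of them satisfy

$$|Q(\Phi)|\le C\big(|\Phi|\sqrt t+\|\Phi\|t\big),\qquad\|\Phi Z\|\le|\Phi|+C\|\Phi\|\sqrt t.\tag{3.1}$$

For $h\in\mathcal P_N$, $T=T_n(e^h)$ and an even function $u$, define

$$A_h(u)=T^{-1/2}T_n(e^hu)T^{-1/2}=J^*uJ,\qquad (Jx)(\lambda)=\sqrt{2\pi}\,e^{h(\lambda)/2}\sum_{s=1}^n(T^{-1/2}x)_se^{is\lambda}.$$

The map $J:\mathbb C^n\to L_2$ is an isometry. Hence $A_h$ preserves order and $\|A_h(u)\|\le\|u\|_\infty$. An orthonormal basis $(e_i)$ defines probability measures $\nu_i=|Je_i|^2d\lambda/2\pi$, with $e_i^*A_h(u)e_i=\int u\,d\nu_i$. The function $\kappa_h=\sum_i|Je_i|^2$ does not depend on the basis, and

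$$|A_h(u)|^2\le|uJ|^2=\operatorname{tr}A_h(u^2)=\langle u^2\kappa_h\rangle.\tag{3.2}$$

**Lemma 3.1.** *If $h,u\in\mathcal P_N$ and $\|h\|_\infty\le4M$, then $\|\kappa_h-n\|_\infty\le CMN$ and $|A_h(u)|^2\ge(n-CMN)\|u\|^2$.*

*Proof.* Truncating the exponential series at order $\lceil50M\rceil$ gives trigonometric polynomials $e^{\pm h/2}(1+r_\pm)$ of degree at most $N'=\lceil50M\rceil N$, with $\|r_\pm\|_\infty\le e^{-M}$. Let $V$ be the range of $J$, and let $V_\pm$ be the span of $e^{is\lambda}$, $1\mp N'\le s\le n\pm N'$. Then

$$(1+r_+)V\subset V_+,\qquad(1+r_-)V_-\subset V.$$

We have $\kappa_h(\lambda)=\sup_{y\in V}|y(\lambda)|^2/\|y\|^2$, and the same supremum over $V_\pm$ equals $n\pm2N'$. This proves the first claim.

Let $P$ and $P_-$ be the projections on $V$ and $V_-$. The second inclusion gives $\|(I-P)P_-\|\le e^{-M}$, so

$$|A_h(u)|=|PuP|\ge|P_-PuPP_-|\ge|P_-uP_-|-2e^{-M}\sqrt n\|u\|_\infty .$$

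We conclude with $|P_-uP_-|^2\ge(n-2N'-N)\|u\|^2$ and $\|u\|_\infty\le\sqrt{2N+1}\,\|u\|$. ∎

Write $h_o=\log f_o=w_o+g_o$, where $w_o=\sum_{\omega\in\Omega} d_\omega\sum_{j\ge1}j^{-1}\varphi_j(\omega)\varphi_j$. Rounding each $d_\omega$ and $\omega$ gives a function $\bar w$ with at most $C$ atoms per block and $\|\bar w-S_Nw_o\|_\infty\le C/n$. Let $\bar g\in\mathcal P_K$ be the de la Vallée Poussin mean of $g_o$ of order $\lfloor K/2\rfloor$. Its coefficients are no larger in modulus than those of $g_o$, and it satisfies $\|\bar g\|_\infty\le3B$ and $\|\bar g-g_o\|^2\le CK^{-2\beta}$. Put $\bar h=\bar w+\bar g$ and $A=A_{\bar h}$. Then

$$\|\bar h\|_\infty\le C\log n,\qquad n\|\bar h-h_o\|^2\le Cn(N^{-1}+K^{-2\beta})\le k_nn^{-c}.\tag{3.3}$$

**Lemma 3.2.** *Under $P_o$ we can write $Y:=T_n(e^{\bar h})^{-1/2}X=Z+z$ with $Z\sim N(0,I_n)$. With high probability, $\|z\|^2\le k_nn^{-c}$, $\|Y\|^2+\|Z\|^2\le Cn$ and $l_n(f_o)-l_n(e^{\bar h})\le k_n$.*

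*Proof.* Let $y=h_o-\bar h$. The sum $\sum_{j>N}j^{-1}\cos(jx)$ is bounded for $1/N\le|x|\le\pi$, and equals $-\log(N|x|)+O(1)$ for $|x|\le1/N$. Thus $|y|\le C$ at distance at least $1/N$ from $\Omega$. At distance $x<1/N$ we have $e^y\le C(Nx)^{-1+2/B}$ and $|y|\le C\log(e/(Nx))$. Together with (3.3), this gives $n\langle e^y-1-y\rangle\le k_nn^{-c}$.

The covariance of $Y$ is $\Sigma=A(e^y)$. Jensen's inequality for the measures $\nu_i$ of an eigenbasis gives

$$\rho:=\operatorname{tr}(\Sigma-I-\log\Sigma)\le\langle(e^y-1-y)\kappa_{\bar h}\rangle\le2k_nn^{-c}.$$

Take $Z=\Sigma^{-1/2}Y$ and $z=(\Sigma^{1/2}-I)Z$. Since $(\sqrt x-1)^2\le x-1-\log x$, we have $|\Sigma^{1/2}-I|^2\le\rho$, and hence $|\Sigma-I|\le C(1+\rho)$. Moreover $2\{l_n(f_o)-l_n(e^{\bar h})\}=\rho+Q(\Sigma-I)$. Now apply (3.1) with $t=\log n$. ∎

Put $U_u=\log A(e^u)$, so that $\|U_u\|\le\|u\|_\infty$. The next lemma is an estimate of Szegő type, in the spirit of Laptev and Safarov [9]. Its useful feature is that the dependence on $\|u\|_\infty$ is only polynomial.

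**Lemma 3.3.** *Let $u\in\mathcal P_N$ with $\|u\|_\infty\le3M$. For smooth $\psi$ and $\chi$ with $\chi(0)=\chi'(0)=0$,*

$$|\psi(U_u)-A(\psi\circ u)|\le CM\delta^2\|\psi'\|_\infty\sqrt n\,\|u\|,$$

$$|\operatorname{tr}\chi(U_u)-n\langle\chi\circ u\rangle|\le CM\delta^2\|\chi''\|_\infty\, n\|u\|^2.$$

*In particular, $|U_u|^2=(1+o(1))n\|u\|^2$.*

*Proof.* Let $\Psi(t)=\log\det A(e^{tu})$ for $0\le t\le1$. Then $\Psi(0)=0$ and $\Psi'(0)=\operatorname{tr}A(u)$. By Lemma 3.1,

$$\Psi''(t)=\operatorname{tr}A_{\bar h+tu}(u^2)-|A_{\bar h+tu}(u)|^2\le CMN\|u\|^2.$$

Let $e_i$ and $t_i$ be the eigenvectors and eigenvalues of $U_u$. Since $\int e^{u-t_i}d\nu_i=1$,

$$\Psi(1)-\Psi'(0)=\sum_i\int\{e^{u-t_i}-1-(u-t_i)\}\,d\nu_i .$$

For $|x|\le6M$ we have $e^x-1-x\ge cx^2/M$. As $N\le n\delta^4$, it follows that

$$\sum_i\int(u-t_i)^2d\nu_i\le CM^2\delta^4n\|u\|^2.$$

The first claim now follows from the identity $\{A(\psi\circ u)-\psi(U_u)\}e_i=J^*\{\psi\circ u-\psi(t_i)\}Je_i$. For the second, use

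$$|\chi(t_i)-\chi(u)|\le\|\chi''\|_\infty\{|u||u-t_i|+(u-t_i)^2\}.$$

Integrate against $\nu_i$, sum over $i$ and apply Cauchy–Schwarz. This compares $\operatorname{tr}\chi(U_u)$ with $\langle(\chi\circ u)\kappa_{\bar h}\rangle$, and Lemma 3.1 replaces $\kappa_{\bar h}$ by $n$. ∎

Call a function $u$ *small* if $n\|u\|^2\le k_n\log^{22}n$. Let $\mathcal A(p)$ be the set of sums of at most $p$ atoms, from any blocks. For $p\ge1$ it has at most $n^{Cp}$ elements.

**Lemma 3.4.** *Every small $u\in\mathcal P_K$ can be written, measurably, as $u=v+s$, where $v,s\in\mathcal P_K$ and*

$$\|v\|_\infty\le n^{-\gamma/2},\qquad s\in\mathcal A(\delta^8k_n),\qquad|\langle v,s\rangle|\le1/n.$$

*Proof.* Let $\omega_i=\pi(2i+1)/(2K+2)$, $0\le i\le K$, be the Chebyshev nodes. Their Lagrange basis is $\ell_i=(K+1)^{-1}\sum_{j\le K}\varphi_j(\omega_i)\varphi_j$. It is orthogonal, with $\|\ell_i\|^2=1/(K+1)$, and the classical bound on the Lebesgue constant gives $\sum_i|\ell_i|\le C\log n$.

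Let $s_0$ be the sum of the terms $u(\omega_i)\ell_i$ with $|u(\omega_i)|>n^{-\gamma}$. There are at most $(K+1)\|u\|^2n^{2\gamma}=\tilde O(k_nn^{-\gamma})$ of them. The function $u-s_0$ is orthogonal to $s_0$ and bounded by $Cn^{-\gamma}\log n$. Define $s$ by rounding each coefficient $u(\omega_i)/(K+1)$ in $s_0$ to $n^{-3}\mathbb Z$. Each term becomes a sum of one atom per block, and $\|s-s_0\|_\infty\le1/n$. ∎

### 3.2. Expansion of the likelihood

Let $\Gamma_\tau$ be the law of $\zeta=\sum_b\zeta_b$ given $\tau$. Set

$$p_n=\delta^4k_n\log^3n,\qquad\mathcal T=\Big\{\tau:\sum_{b:\tau_b>0}m_b\le k_n\log^4n\Big\}.$$

For $\tau\in\mathcal T$, the support of $\Gamma_\tau$ is a subspace of $\mathcal P_K$ of dimension at most $k_n\log^4n$. Define

$$\mathcal U=\big\{u=a+\zeta-\bar h:\ a\in\mathcal A(3p_n),\ \tau\in\mathcal T,\ \zeta\in\operatorname{supp}\Gamma_\tau,\ \|u\|_\infty\le2M\big\}.$$

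By the usual volume bound, every subset of $\mathcal U$ contains a $1/n$-net for the supremum norm with at most $\exp(Ck_n\log^5n)$ points.

Our aim is to compare

$$\mathcal L(u):=l_n(e^{\bar h+u})-l_n(e^{\bar h})=\tfrac12\{Y'(I-e^{-U_u})Y-\operatorname{tr}U_u\}$$

with the quadratic function on $\mathcal P_K$ given by

$$G(v)=\tfrac12Q(A(v))-\tfrac n4\|v\|^2=\tfrac n2\langle\xi,v\rangle-\tfrac n4\|v\|^2,\qquad\xi=\frac1n\sum_{j\le K}Q(A(\varphi_j))\varphi_j .$$

**Lemma 3.5.** *With high probability, the following statements hold.*

*(a) If $u\in\mathcal U$ is not small, then $\mathcal L(u)\le-k_n\log^2n$.*

*(b) Let $v\in\mathcal U\cap\mathcal P_K$ and $s\in\mathcal A(3p_n)$ satisfy*

$$\|v\|_\infty\le n^{-\gamma/2},\quad\|v+s\|_\infty\le2M,\quad|\langle v,s\rangle|\le\tfrac1n,\quad n(\|v\|^2+\|s\|^2)\le2k_n\log^{22}n.$$

*Then, uniformly in $v$ and $s$,*

$$\mathcal L(v+s)\le G(v)-\frac{cn}M\|s\|^2+\tilde O(\delta k_n).\tag{3.4}$$

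*For $s=0$ we also have $\mathcal L(v)\ge G(v)-\tilde O(\delta k_n)$.*

*Proof.* For $0<\varepsilon\le M^{-3}$ let

$$\psi(t)=\frac{1-e^{-t}}{1-\varepsilon(1-e^{-t})},\qquad\chi(t)=t-\psi(t).$$

We need three properties of these functions.

First, $\psi$ is an affine transform of a shifted logistic function, with range $(-\frac1\varepsilon,\frac1{1-\varepsilon})$. So $\psi$ and its first three derivatives are bounded by $C/\varepsilon$. Also $\psi(t)\ge1-e^{-t}$, $\chi(0)=\chi'(0)=0$ and $\chi''(0)=1-2\varepsilon$.

Second,

$$\chi(t)\ge ct^2/M\qquad(|t|\le3M).\tag{3.5}$$

For $t\ge0$ this follows from $\psi'(t)=\{(1-\varepsilon)e^{t/2}+\varepsilon e^{-t/2}\}^{-2}\le e^{-t/2}$. For $t<0$, put $r=|t|+t^2/2$. Then $-\psi(t)\ge r/(1+\varepsilon r)\ge r-\varepsilon r^2\ge|t|+t^2/4$.

Third, $\psi(\log x)=(1-\varepsilon)^{-1}[1-\{(1-\varepsilon)x+\varepsilon\}^{-1}]$ is operator monotone in $x>0$. If $\|u-u'\|_\infty\le r$, then $e^{-r}A(e^u)\le A(e^{u'})\le e^rA(e^u)$, and therefore

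$$\|\psi(U_u)-\psi(U_{u'})\|\le Cr/\varepsilon,\qquad|\operatorname{tr}U_u-\operatorname{tr}U_{u'}|\le nr.\tag{3.6}$$

Now put $\mathcal L_\varepsilon(u)=\frac12\{Y'\psi(U_u)Y-\operatorname{tr}U_u\}$. Then $\mathcal L\le\mathcal L_\varepsilon$ and

$$2\mathcal L_\varepsilon(u)=-\operatorname{tr}\chi(U_u)+Q(\psi(U_u))+\big\{2z'\psi(U_u)Z+z'\psi(U_u)z\big\}.\tag{3.7}$$

By (3.6) and Lemma 3.2, moving the argument by $1/n$ in supremum norm changes $\mathcal L_\varepsilon$ and $G$ by $O(1/\varepsilon)$. It is thus enough to estimate (3.7) on nets, where (3.1) applies with $t=Ck_n\log^5n$.

(a) Take $\varepsilon=M^{-3}$. By (3.1), (3.5) and Lemmas 3.2 and 3.3,

$$2\mathcal L_\varepsilon(u)\le-\frac cM|U_u|^2+CM^3\big(|U_u|\sqrt t+t\big)\le-\frac{c'n}M\|u\|^2+CM^7t.$$

The last term is $O(k_n\log^{19}n)$. If $u$ is not small, the first is at most $-c'k_n\log^{20}n$.

(b) Take $\varepsilon=\delta$ and $u=v+s$. By (3.1) and Lemma 3.2, the term in braces in (3.7) is $\tilde O(\delta^{-1}k_nn^{-c})$. Taylor's formula gives, pointwise,

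$$\chi(v+s)=\chi(s)+(1-2\delta)(vs+\tfrac12v^2)+O\big(\delta^{-1}|v|(v^2+s^2)\big),$$

$$\psi(v+s)=\psi(s)+v+O\big(\delta^{-1}|v|(|v|+|s|)\big).$$

The first expansion and Lemma 3.3 give

$$\operatorname{tr}\chi(U_u)=n\langle\chi\circ s\rangle+\tfrac n2\|v\|^2+\tilde O(\delta k_n).$$

Let $\Phi=\psi(U_u)-\psi(U_s)-A(v)$. By (3.6), $\|\Phi\|\le C\delta^{-1}\|v\|_\infty\le\delta$. The second expansion, (3.2), and Lemma 3.3 applied to $u$ and to $s$ give $|\Phi|=\tilde O(\delta\sqrt{k_n})$. Hence $Q(\Phi)=\tilde O(\delta k_n)$ by (3.1).

The matrices $\psi(U_s)$ form a much smaller family, so for them (3.1) holds with $t=\tilde O(\delta^4k_n)$. Since $|\psi(U_s)|=\tilde O(\delta^{-1}\sqrt{k_n})$ and $\|\psi(U_s)\|\le C/\delta$, we get $Q(\psi(U_s))=\tilde O(\delta k_n)$. Altogether,

$$\mathcal L_\delta(v+s)=G(v)-\tfrac n2\langle\chi\circ s\rangle+\tilde O(\delta k_n),$$

and (3.4) follows from (3.5).

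Finally, for $|t|\le1$ we have $\psi(t)-(1-e^{-t})\le C\delta\psi(t)^2$ and $|\psi(t)|\le C|t|$. By (3.1) and (3.6), it follows that $\mathcal L_\delta(v)-\mathcal L(v)\le C\delta\|\psi(U_v)Y\|^2=\tilde O(\delta k_n)$. ∎

**Lemma 3.6.** *With high probability, for every block contained in $[0,K]$,*

$$\tfrac n2\|\xi_b\|^2=m_b+\tilde O(\delta^4m_b+\sqrt{m_b}).$$

*Moreover $\langle\xi,y\rangle=\tilde O(\delta^2\epsilon_n\|y\|)$, uniformly over all $y\in\mathcal P_K$ of the form $a$ or $(\bar h-a)_b$ with $a\in\mathcal A(3p_n)$.*

*Proof.* Put $Q_j=Q(A(\varphi_j))$ and recall that $\operatorname{Var}Q(\Phi)=2|\Phi|^2$. By Lemma 3.1 and (3.2), $EQ_j^2=2n(1+O(M\delta^4))$, and the covariance matrix of the $Q_j$ has operator norm at most $Cn$. A joint fourth cumulant of the $Q_j$ is a fixed linear combination of traces of products of four matrices of norm at most $\sqrt2$, so it is $O(n)$. Therefore

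$$\operatorname{Var}\sum_{j\in I_b}Q_j^2\le C(m_bn^2+m_b^2n)\le Cm_bn^2.$$

A polynomial $W$ of degree four in Gaussian variables satisfies $\|W\|_{L_p}\le(p-1)^2\|W\|_{L_2}$ for $p\ge2$ [8, Theorem 5.10]. Markov's inequality with $p=5\log n$ proves the first claim.

Next, (3.1) gives $\xi(\omega_i)=n^{-1}Q(A((K+1)\ell_i))=\tilde O(\sqrt{K/n})$ at all the nodes of Lemma 3.4. Thus $\|\xi\|_\infty\le1$. Normalize $\|y\|=1$, and put $r=\delta^2\epsilon_n$ and $y^\flat=y1_{\{|y|\le1/r\}}$. Then $|\langle\xi,y-y^\flat\rangle|\le\langle|y-y^\flat|\rangle\le r$.

On the other hand, $\langle\xi,y^\flat\rangle=n^{-1}Q(A(S_Ky^\flat))$, where $\|S_Ky^\flat\|\le1$ and $\|S_Ky^\flat\|_\infty\le Cr^{-1}\log n$. By (3.1) with $t=\tilde O(nr^2)$, this is $\tilde O(r)$. ∎

### 3.3. Proof of (2.1) and (2.2)

We work on the events of Lemmas 3.2, 3.5 and 3.6. Let $\mu$ be the law of $(\tau,a,\zeta)$ before conditioning, and $\mu_b$ the law of $a_b$. The denominator of the posterior is

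$$D_n=\int1_{\{\|h\|_\infty\le M\}}\,e^{\mathcal L(h-\bar h)}\,d\mu .$$

Because $p_b$ is geometric, for every atom $\alpha$ of block $b$ and every $x$,

$$\mu_b(x\pm\alpha)\ge qn^{-9}\mu_b(x)\ge e^{-2\delta^{-4}}\mu_b(x).\tag{3.8}$$

In particular $\mu_b(\bar w_b)\ge e^{-C\delta^{-4}}$. From now on, sums over $b$ run over the blocks in $[0,K]$.

**Step 1: Gaussian integrals.** For $y\in\mathcal P_K$ put $x_b(y)=n\|y_b\|^2/(2m_b)$, and let $x_b^o=x_b(\bar g)$. For $\tau,x\ge0$ define

$$F(\tau,x)=\frac12\Big\{\log(1+\tau)+\frac{x-\tau}{1+\tau}\Big\}+\frac{1_{\{\tau>0\}}}{\log n},$$

$$F^*(x)=\min_{\tau\ge0} F(\tau,x)=\min\Big\{\frac x2,\ \frac12\log(1+x)+\frac1{\log n}\Big\}.$$

Note that $x/(1+\tau)\le2F(\tau,x)$ and that $F^*$ is increasing. Using the second entry of the minimum when $j_b\le k_n$, and the first otherwise, we find

$$\sum_bm_bF^*(x_b^o)\le Ck_n\log n.\tag{3.9}$$

Let $\tau\in\mathcal T$ and $y=\bar h-a\in\mathcal P_K$, with $a\in\mathcal A(3p_n)$. Write $x_b=x_b(y)$ and $\mathbf F(\tau,y)=\sum_bm_bF(\tau_b,x_b)$. Direct integration gives

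$$\log\int e^{G(\zeta-y)}d\Gamma_\tau(\zeta)=-\sum_b\Big\{\frac{m_b}2\log(1+\tau_b)+\frac n4\,\frac{\|y_b\|^2+2\langle\xi,y_b\rangle-\tau_b\|\xi_b\|^2}{1+\tau_b}\Big\}.$$

By Lemma 3.6, each cross term satisfies

$$\frac{n|\langle\xi,y_b\rangle|}{1+\tau_b}=\tilde O\Big(\delta^2\Big\{k_n+\frac{m_bx_b}{1+\tau_b}\Big\}\Big).$$

The normalizing constant of the law of $\tau$ is $e^{O(\log^3n)}$. The first part of Lemma 3.6 then yields

$$\mu(\tau)\int e^{G(\zeta-y)}d\Gamma_\tau(\zeta)=\exp\big\{-\mathbf F(\tau,y)+\tilde O\big(\delta^2(k_n+\mathbf F(\tau,y))\big)\big\}.\tag{3.10}$$

Let $\Gamma_{\tau,y}$ be the law of $\zeta-y$ under the probability proportional to $e^{G(\zeta-y)}d\Gamma_\tau(\zeta)$. It is Gaussian, with mean $\bar v=\sum_b(\tau_b\xi_b-y_b)/(1+\tau_b)$ and covariance at most $2/n$ times the identity. Its total variance $\sigma^2$ and its mean satisfy

$$\frac n2\sigma^2=\sum_b\frac{m_b\tau_b}{1+\tau_b},\qquad\frac n2\|\bar v\|^2=\sum_bm_b\frac{\tau_b^2+x_b}{(1+\tau_b)^2}+\tilde O\big(\delta^2(k_n+\mathbf F(\tau,y))\big).\tag{3.11}$$

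**Step 2: lower bounds on $D_n$.** Let $a'\in\mathcal A(2p_n)$ be such that $y'=\bar h-a'\in\mathcal P_K$ and $x_b(y')\le x_b^o$ for all $b$. We claim that

$$D_n\ge\mu(a')\exp\Big\{-\sum_bm_bF^*(x_b(y'))-\tilde O(\delta k_n)\Big\}.\tag{3.12}$$

Choose $\tau'_b$ to minimize $F(\cdot,x_b(y'))$ on the grid of the prior. Since $x_b^o\le Cn$, we have $\mathbf F(\tau',y')\le1+\sum_bm_bF^*(x_b(y'))$. By (3.9) this is at most $Ck_n\log n$, which forces $\tau'\in\mathcal T$.

By (3.11) and Markov's inequality, $\Gamma_{\tau',y'}$ gives mass at least $\frac12$ to small functions. Split each of these as $\zeta-y'=v+s$ by Lemma 3.4. There are only $e^{\tilde O(\delta^8k_n)}$ possible values of $s$, so one of them occurs on a set of $\Gamma_{\tau',y'}$-mass at least $e^{-\tilde O(\delta^8k_n)}$. On that set, Lemmas 3.6 and 3.5(b) give

$$G(\zeta-y')\le G(v)+\tfrac n2\langle\xi,s\rangle+1\le\mathcal L(v)+\tilde O(\delta k_n).$$

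Furthermore, $\bar h+v=(a'-s)+\zeta$ has supremum norm at most $M$, and $\mu(a'-s)\ge e^{-2\delta^4k_n}\mu(a')$ by (3.8). Keeping only the component $(\tau',a'-s)$ of $D_n$ and using (3.10) proves (3.12).

The choice $a'=\bar w$ shows in particular that $D_n\ge e^{-Ck_n\log n}$.

**Step 3: localization.** Let $H$ be the event that $\tau\in\mathcal T$ and $a\in\mathcal A(p_n)$. There are $e^{O(\log^3n)}$ values of $\tau$, and each value outside $\mathcal T$ has mass at most $e^{-k_n\log^3n}$. Since $Eq^{-p_b/2}\le2$, we also have $\mu(\sum p_b>p_n)\le e^{C\log^2n}q^{p_n/2}$, the sum being over all blocks. Thus $\mu(H^c)\le e^{-k_n\log^3n/3}$.

We have $E_o\int_{H^c}e^{l_n(e^h)-l_n(f_o)}d\mu=\mu(H^c)$. By Markov's inequality and Lemma 3.2, with high probability

$$\int_{H^c}e^{\mathcal L(h-\bar h)}d\mu\le e^{-k_n\log^2n}.$$

Combine this with Lemma 3.5(a) and Step 2. Outside a set of posterior mass at most $e^{-k_n}$, the event $H$ holds and $u=h-\bar h$ is small.

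**Step 4: a partition of the remaining mass.** For such $u$, Lemma 3.4 gives $S_Ku=v+s'$. Partition the remaining parameters into cells according to the value of $(\tau,a,s')$. There are $e^{\tilde O(\delta^4k_n)}$ cells. On a given cell put

$$a^*=S_Ka-s'+(I-S_K)\bar w,\qquad s=a-a^*,\qquad y=\bar h-a^*.$$

These functions are constant on the cell. We have $a^*,s\in\mathcal A(2p_n)$ and $y\in\mathcal P_K$, and

$$u=v+s,\qquad v=\zeta-y,\qquad\langle v,s\rangle=\langle v,s'\rangle.$$

Hence (3.4) applies.

Write $x_b=x_b(y)$ and $x_b'=x_b\wedge x_b^o$. Define $a'$ from $a^*$ by replacing $a_b^*$ with $\bar w_b$ whenever $x_b>x_b^o$. Then $a'\in\mathcal A(2p_n)$ and $x_b(\bar h-a')=x_b'$. Every block of $a'$ equals either $a_b-s_b'$ or $\bar w_b$, so (3.8) gives $\mu(a')\ge e^{-\delta k_n}\mu(a)$. Let

$$\Delta_b=F(\tau_b,x_b)-F^*(x_b')\ge0,\qquad\mathbf\Delta=\sum_bm_b\Delta_b.$$

By (3.9), $\mathbf F(\tau,y)\le\mathbf\Delta+Ck_n\log n$. Bound the numerator of the posterior by (3.4) and (3.10), and the denominator by (3.12). For every measurable $E\subset\mathcal P_K$ we obtain

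$$\pi\big(\text{cell}\cap\{v\in E\}\,\big|\,X\big)\le\Gamma_{\tau,y}(E)\exp\Big\{-\frac{cn}M\|s\|^2-\frac{\mathbf\Delta}2+\tilde O(\delta k_n)\Big\}.\tag{3.13}$$

Call a cell *good* if $n\|s\|^2+\mathbf\Delta\le\sqrt\delta\,k_n$. By (3.13), the other cells have total posterior mass at most $e^{-\delta k_n}$.

**Step 5: mean and variance on good cells.** Let $\tau\ge0$, $0\le x'\le x$ and $\Delta=F(\tau,x)-F^*(x')$. Then, uniformly,

$$\max\Big\{\frac{\tau^2+x}{(1+\tau)^2},\frac\tau{1+\tau}\Big\}\le(1+o(1))\frac{x'}{1+x'}+C\Delta\log^4n.\tag{3.14}$$

To prove this, write $\ell=\log n$. If $\tau=0$, the left side is $x$. For $x\le\ell^{-1/4}$, use $x\le x'+2\Delta$. For $x>\ell^{-1/4}$, use

$$\Delta\ge\tfrac12\{x-\log(1+x)\}-1/\ell\ge cx\ell^{-1/4}.$$

If $\tau>0$, put $r=(1+x)/(1+\tau)$. Then

$$2\Delta\ge(r-1-\log r)+\log\frac{1+x}{1+x'},\qquad\Delta\ge\frac1\ell-\frac{x'}2.$$

The left side of (3.14) is at most $1+r\le C(1+\Delta)$, which suffices when $\Delta\ge\ell^{-4}$. When $\Delta<\ell^{-4}$, we have $x'\ge1/\ell$, and both $1+\tau$ and $1+x$ equal $(1+x')(1+O(\ell^{-2}))$. So $\tau$ and $x$ equal $x'(1+O(1/\ell))$, and (3.14) follows.

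Next let $\lambda_b=(1-(j_b/k_n)^\beta)_+$. We have $x/(1+x)\le(1-\lambda_b)^2x+\lambda_b^2$ for all $x\ge0$, and the blocks with $j_b\le k_n$ have length $o(k_n)$. Therefore

$$\frac2n\sum_b\frac{m_bx_b^o}{1+x_b^o}\le\frac{L_o}2k_n^{-2\beta}+(1+o(1))\frac{2k_n}n\int_0^1(1-t^\beta)^2dt=(1+o(1))\epsilon_n^2.$$

Since $x'_b\le x^o_b$, (3.11) and (3.14) show that, uniformly over good cells,

$$\|\bar v\|^2\le(1+o(1))\epsilon_n^2,\qquad\sigma^2\le(1+o(1))\epsilon_n^2,\qquad\|s\|=o(\epsilon_n).$$

**Step 6: conclusion.** Let $e$ be any unit vector of $L_2$. By Gaussian concentration, each of the sets

$$\{v:\langle v,e\rangle>\|\bar v\|+\delta^{1/4}\epsilon_n\},\qquad\{v:\|v\|>(\|\bar v\|^2+\sigma^2)^{1/2}+\delta^{1/4}\epsilon_n\}$$

has $\Gamma_{\tau,y}$-mass at most $e^{-c\sqrt\delta k_n}$. Insert these sets in (3.13) and sum over the good cells. Recall (3.3) and that $h-h_o=v+s+(\bar h-h_o)$. We obtain a deterministic sequence $\eta_n\to0$ such that, with high probability,

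$$\pi\big(\|h-h_o\|^2>(2+\eta_n)\epsilon_n^2\,\big|\,X\big)\le3e^{-\delta k_n},$$

$$\sup_{\|e\|=1}\pi\big(\langle h-h_o,e\rangle>(1+\eta_n)\epsilon_n\,\big|\,X\big)\le3e^{-\delta k_n}.$$

The first inequality gives (2.1). In the second, take $e$ in the direction of $\log\hat f-h_o$. As $\|h-h_o\|\le2M$ on the support of the prior,

$$\|\log\hat f-h_o\|=\int\langle h-h_o,e\rangle\,d\pi(\cdot|X)\le(1+\eta_n)\epsilon_n+6Me^{-\delta k_n}.$$

The exceptional event contributes $O(M^2n^{-4})=o(\epsilon_n^2)$ to the risk. This proves (2.2).

### 3.4. Proof of (2.3)

We follow the approach of Belitser and Levit [1], based on the van Trees inequality [6]. For a real parameter with Fisher information $\mathcal I$, and a smooth compactly supported prior with information $\mathcal J$, this inequality bounds the quadratic Bayes risk from below by $1/(E\mathcal I+\mathcal J)$.

Fix $\eta\in(0,1)$. Let $W_j$ be i.i.d. and centred, with a smooth compactly supported density, variance $1-\eta$ and information at most $(1-\eta)^{-2}$. A smooth truncation of a normal density provides such a law. Let $f=e^g$, where

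$$g=\sum_{1\le j<k_n}s_jW_j\varphi_j,\qquad s_j^2=\frac2n\{(k_n/j)^\beta-1\}.$$

The Sobolev sum of $g$ is $2\sum_js_j^2W_j^2(1+j)^{2\beta}$. Its mean tends to $(1-\eta)L_o$, and its terms are $O(1/k_n)$. Also $\sum_js_j^2\le n^{-c}$. Apply Hoeffding's inequality to the Sobolev sum and to the values of $g$ at the nodes of Lemma 3.4. Outside an event of prior probability $O(e^{-n^c})$, we then have $\|g\|_\infty\le1$ and $f\in\mathcal C$.

The Fisher information for the coefficient of $\varphi_j$ is $\frac12|A_g(\varphi_j)|^2$. It never exceeds $n$, because $\|A_g(\varphi_j)\|\le\sqrt2$. When $\|g\|_\infty\le1$, it is at most $\frac n2(1+o(1))$ by (3.2) and Lemma 3.1. Apply the van Trees inequality conditionally on the other coefficients, and then Jensen's inequality. The Bayes risk of any estimator is at least

$$\sum_{1\le j<k_n}\Big\{\frac n2(1+o(1))+\frac1{(1-\eta)^2s_j^2}\Big\}^{-1}\ge(1-o(1))(1-\eta)^2\,\frac2n\sum_{1\le j<k_n}\{1-(j/k_n)^\beta\}.$$

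The right side equals $(1-o(1))(1-\eta)^2\epsilon_n^2$.

Projecting $\log\tilde f$ on the ball $\{\|h\|^2\le L_o\}$ does not increase the loss at any $f_o\in\mathcal C$ with $\Omega=\emptyset$. After this projection the loss is bounded on the support of the prior, so the exceptional event contributes $o(\epsilon_n^2)$. Letting $\eta\to0$ gives (2.3) and completes the proof of Theorem 2.1. ∎

## References

[1] Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.*, 4:259–273.

[2] Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 10:247–282.

[3] Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, 7:267–298.

[4] Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. *J. Amer. Statist. Assoc.*, 93:762–769.

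[5] Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, 44:318–345.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

[7] Golubev, G. K., Nussbaum, M., and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.*, 38:181–214.

[8] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[9] Laptev, A. and Safarov, Yu. (1996). Szegő type limit theorems. *J. Funct. Anal.*, 138:544–559.

[10] McElroy, T. S. and Holan, S. H. (2012). On the computation of autocovariances for generalized Gegenbauer processes. *Statist. Sinica*, 22:1661–1687.

[11] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16:120–133.

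[12] Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*, 39:731–771.

[13] Rousseau, J., Chopin, N., and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.*, 40:964–995.

[14] Rousseau, J. and Kruijer, W. (2011). Adaptive Bayesian estimation of a spectral density. Preprint.

[15] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, no. 82.

[16] Soulier, P. (2001). Adaptive estimation of the spectral density of a weakly or strongly dependent Gaussian process. *Math. Methods Statist.*, 10:331–354.
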